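# Narrow Random ReLU Layers Can Force an Exponentially Small Margin of Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosal, Mahankali and Sun proved that a sufficiently wide random ReLU layer makes any two $\delta$-separated sets linearly separable. Their separator has geometrically growing weights, so its margin is exponentially small. We show that for narrow layers this loss can be unavoidable, and we determine its size. Our example is a stack of polylogarithmically many parallel discs in $\mathbb R^d$, with spacing $\delta$ and alternating labels. Up to logarithmic factors in the thresholds and in the exponent, a random layer of width $n$ fails to separate the stack when $n<\delta^{-d/2}$, has optimal margin $\exp(-\delta^{-2}n^{-2/d})$ when $\delta^{-d/2}<n<\delta^{-d}$, and has polynomial margin when $n>\delta^{-d}$. We also construct $N$ points that a random layer separates robustly, with optimal margin $\exp(-N/\operatorname{polylog}N)$.

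## 1. Introduction

A randomly initialized neural network (RINN) is a cheap feature map, after which only a linear classifier has to be trained. The cost of this scheme depends on the width of the network and on the margin between the two classes in feature space.

Ghosal, Mahankali and Sun [7] showed that one random layer is enough for separation. For $N$ points in a ball of $\mathbb R^d$ whose classes are at distance $\delta$, their Theorem 1.3 uses width of order $\delta^{-2d}\log N$ in fixed dimension. It guarantees the margin
$$\mathcal M=\exp\big(-\Theta(N\log(d/\delta))\big).\tag{1.1}$$
Their proof peels off the points one at a time and gives each neuron a weight that dominates all later ones. It is natural to suspect that (1.1) is an artifact of this choice.

**Question 1.1.** Suppose a one-layer RINN makes two $\delta$-separated sets linearly separable with high probability. Does the best separating hyperplane have a polynomial margin, perhaps after a modest increase in width?

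Nearly degenerate data, such as three almost collinear points, give trivial counterexamples. We are therefore interested in sets that remain separable after they are thickened. We show that the answer is negative even then. On our examples, peeling with geometric weights is optimal among all linear classifiers, up to logarithmic factors in the exponent.

### 1.1 Setup and Notations

Let $\mathbb B^d$ be the Euclidean unit ball and $\mathbb S^{d-1}$ its boundary. All data lie in $2\mathbb B^d$. The layer is $\Phi(p)=\operatorname{ReLU}(Wp+b)\in\mathbb R^n$, with independent rows $W_i$ and independent biases $b_i\sim\operatorname{Unif}[-\lambda,\lambda]$. We use both initializations of [7, Theorem 1.3], with the smallest $\lambda$ allowed there:

- *spherical:* $W_i\sim\operatorname{Unif}(\mathbb S^{d-1})$ and $\lambda=2$;
- *Gaussian:* $W_i\sim N(0,I_d)$ and $\lambda=6\sqrt d$.

Write $X=X^+\cup X^-$ and $\sigma=\pm1$ on $X^\pm$. We say $\Phi$ *separates* $X$ if some $f=a^\top\Phi+a_0$ satisfies $\sigma f>0$ on $X$. The optimal margin is
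$$\operatorname{marg}(\Phi,X)=\sup_{\|a\|=1,\ a_0\in\mathbb R}\ \inf_{p\in X}\sigma(p)\big(a^\top\Phi(p)+a_0\big).$$
The letter $\kappa$ denotes a positive absolute constant that may change between occurrences.

**Definition 1.2.** For $d\ge2$ and $0<\delta<1$, let $L=\lceil d\log(1/\delta)\rceil$ and $K=L^5$. For integers $|t|\le K$, let $\mathcal D_t=\mathbb B^{d-1}\times\{t\delta\}$. A *stack* is a set $X=\bigcup_tX_t$ in which $X_t$ has label $(-1)^t$, lies within distance $\delta/4$ of $\mathcal D_t$, and contains a $4^{-20dL}$-dense subset of $\mathcal D_t$.

The two classes of a stack are $\delta/2$-separated. A stack may consist of solid slabs, of the discs themselves, or of finitely many points. For fixed $d$, polynomially many points in $1/\delta$ suffice.

### 1.2 Main Results

Our first result describes how the optimal margin of a stack depends on the width.

**Theorem 1.3.** *There is an absolute constant $\delta_0>0$ with the following property. Let $d\ge2$ and $\delta\le\min(\delta_0,L^{-20})$. Let $\Phi$ be a spherical or Gaussian layer of width $n$, and put*
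$$T=\delta^{-2}n^{-2/d}.$$
*With probability at least $1-L^{-d}$, the following holds for every stack $X$.*

*(i) If $T\ge L^{20}/\delta$, then $\Phi$ does not separate $X$.*

*(ii) If $L^{20}\le T\le L^{-20}/\delta$, then $\Phi$ separates $X$, and*
$$\exp(-L^{20}\,T)\le\operatorname{marg}(\Phi,X)\le\exp(-L^{-10}\,T).$$

*(iii) If $T\le L^{-20}$, then $\operatorname{marg}(\Phi,X)\ge\delta/L^6$.*

For fixed $d$ and $n\approx\delta^{-\alpha}$ with $\delta\to0$, the theorem reads as follows.

| Width exponent | Optimal margin |
|---|---|
| $\alpha<d/2$ | no separation |
| $d/2<\alpha<d$ | $\exp\big(-\delta^{-2(1-\alpha/d)+o(1)}\big)$ |
| $\alpha>d$ | at least $\delta^{1+o(1)}$ |

Thus the width must be essentially *squared* to pass from separability to a polynomial margin. In between, every classifier with $\sigma f\ge1$ has $\|a\|\ge\exp(T/L^{10})$.

By contrast, $2K+1$ chosen neurons separate every stack with margin $\delta/L^6$ (Section 2.3). Part (i) places no restriction on the output weights and is uniform in $d$. For example, if $d$ is large and $\delta=d^{-23}$, then polynomially many chosen neurons succeed while $d^d$ random neurons fail.

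Our second result expresses the loss in terms of the number of points.

**Theorem 1.4.** *For infinitely many $N$ there are a dimension $d=O(\log N)$, a width $n\le N$, and a labeled set $X\subset2\mathbb B^d$ of $N$ points with classes $\delta$-separated, $\delta\ge1/N$, such that a Gaussian layer satisfies*
$$e^{-N}\le\operatorname{marg}(\Phi,X)\le e^{-N/\log^{250}N}$$
*with probability at least $1-1/N$. The first inequality remains true if every point is replaced by a ball of radius $\delta/\log^7N$.*

So a margin of the size (1.1) does occur as the optimal margin, up to logarithms in the exponent. It occurs at widths below those assumed in [7]. We do not claim that (1.1) is optimal at their widths, and for stacks Theorem 1.3(iii) shows that it is not.

### 1.3 Related Works

Separation by rectifier networks was studied for chosen weights in [1], for two random layers in [6], and for one random layer in [7]. Liu and Yang [11] treat unbounded classes and prove width lower bounds of the order of a squared Gaussian width. They also show that three parallel half-infinite strips are almost surely not separated by a random network. That example is the closest to ours in shape, but its proof uses a distant region on which the network is affine. Our sets are bounded, and the issue is quantitative.

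Becchetti, Russo and Skorupinski [3] consider $N$ points with projective angular separation $\theta$. They show that $O(N/\theta)$ bias-free ReLU neurons give a feature matrix of full rank, and that $\widetilde O(N/\theta^3)$ neurons give a bound on its least singular value. They prove a gap between the two requirements that grows with the degree of the activation. Our gap concerns ReLU itself and one fixed labeling.

Lower bounds for random features are also known for approximation in $L^2$ [9, 14]. They do not directly apply to separation, where only the sign of $f$ is prescribed and $|f|$ may vary over exponentially many scales. The nearest analogues of Theorem 1.3 are the tradeoffs between degree and weight for polynomial threshold representations of decision lists [4, 10, 13].

Several of our ingredients are borrowed. Lemma 2.3 is the weight construction of [7, Algorithms 1 and 2], with the norm replaced by a general potential. Testing alternating signs against a high finite difference is the standard dual form of the parity lower bound of [12]. Cutoffs made by repeated convolution are classical [8, §1.3].

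### 1.4 Proof Strategy

**Step 1: Peeling the Stack from Its Rim.** Hyperplanes with slope about $\delta/\ell$ relative to the discs can remove a ring of width $\ell$ from one disc at a time. The layer contains enough of them when $\ell\approx1/T$. This gives about $T$ rounds of peeling.

**Step 2: Bounding One Weight by Its Neighbors.** Because the signs alternate, a high finite difference across the discs is as large as $|f|$. After local averaging, the same difference nearly annihilates every neuron that crosses the discs steeply. A neuron with a large weight makes $|f|$ large near its kink, so some neighbor must have a much larger weight.

**Step 3: Avoiding the Flat Neurons.** Nearly horizontal hyperplanes spoil Step 2. Only those that are also nearly tangent to a cylinder around the axis of the stack cause difficulty. There are few of these, so we can move to discs that they miss.

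**Step 4: Propagating Growth.** Let $A(r)$ be the largest weight of a neuron that passes within distance $r$ of the center of $\mathcal D_0$. We prove an inequality in the spirit of the three-circles theorem. It says that a jump of $A$ over a length $s$ forces another jump over the next length $s/2$, as long as $s\gtrsim1/T$. Hence $A$ jumps about $T$ times.

The dependencies are as follows.

$$\begin{array}{ccccc}
\text{Lemmas 2.1–2.3}&\to&\text{Propositions 2.4, 2.5}&\to&\text{Theorem 1.3, separation}\\
\text{Lemmas 3.1, 3.2}&\to&\text{Proposition 3.3}&\to&\text{Theorem 1.3, impossibility}\\
\text{Lemmas 2.3, 3.1}&\to&\text{Claims 4.1, 4.2}&\to&\text{Theorem 1.4}
\end{array}$$

## 2. A One-Layer Random Network Separates the Stack

In Sections 2 and 3 we take $\delta_0$ so small that $L/d\ge\log(1/\delta_0)$ exceeds every absolute constant that appears. We often use $\delta^{-d}\le e^L$, $e^{-L}\le L^{-20d}$ and $n=(\delta^2T)^{-d/2}$.

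### 2.1 Some Preliminary Lemmas

**Lemma 2.1.** *Let $m\ge0$, $u_0\in\mathbb S^m$ and $u\sim\operatorname{Unif}(\mathbb S^m)$. Then $\mathbb P(\|u-u_0\|\le\varepsilon)\le\varepsilon^m$ for all $\varepsilon>0$. For $\varepsilon\le1$, this probability is at least $\frac12(\varepsilon/2)^m$.*

*Proof.* The case $m=0$ is immediate, and the lower bound is [2, Lemma 2.3]. For the upper bound we may assume $\varepsilon<1$. A cap of angle $\varphi\le\pi/2$ has measure proportional to $\int_0^{\sin\varphi}s^{m-1}(1-s^2)^{-1/2}ds$. Rescaling $s$ bounds this by $\sin^m\varphi$ times its value for the hemisphere. Finally, $\sin\varphi\le\varepsilon$. ∎

Write points as $(x,z)\in\mathbb R^{d-1}\times\mathbb R$, and let $W_i'$ consist of the first $d-1$ coordinates of $W_i$. Define $u_i\in\mathbb S^{d-2}$ and $\tau_i,r_i\in\mathbb R$ by
$$W_i^\top(x,z)+b_i=\|W_i'\|\,(u_i^\top x+\tau_iz-r_i).$$
Also put $(\hat W_i,\hat b_i)=(W_i,b_i)/\|W_i\|$. Densities on spheres are relative to the uniform probability measure.

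**Lemma 2.2.** *The density of $(\hat W_i,\hat b_i)$ is at most $1/4$, and that of $(u_i,\tau_i,r_i)$ is at most $\frac{\sqrt d}4(1+\tau^2)^{-(d+1)/2}$. Where $|\hat b_i|\le2$, the contributions of the event $\{\|W_i\|\ge1\}$ to these densities are at least $\kappa$ and $\kappa(1+\tau^2)^{-(d+1)/2}$, respectively.*

*Proof.* Given $W_i$, the variable $\hat b_i$ is uniform on a symmetric interval, with density $\|W_i\|/2\lambda$. This proves the claims about $(\hat W_i,\hat b_i)$ in the spherical case. In the Gaussian case, $\|W_i\|$ is independent of $\hat W_i$ and has mean at most $\sqrt d$. By the Paley–Zygmund and Markov inequalities, it lies in $[\sqrt{d/2},3\sqrt d]$ with probability at least $\frac18-\frac19$. The same claims follow.

Next, $\hat W_i=(u_i,\tau_i)/\sqrt{1+\tau_i^2}$. Here $u_i$ is uniform, and $\tau_i$ is independent of it with density $Z^{-1}(1+\tau^2)^{-d/2}$, where $d^{-1/2}\le Z\le\pi$. The substitution $\hat b_i=-r_i/\sqrt{1+\tau_i^2}$ gives the remaining factor. ∎

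**Lemma 2.3.** *Let $\Psi:X\to[0,U]$ and $H\ge2$, and let $P\subset X$ have at most $H$ points. For each $p\in P$, let $h_p=\mu_p(W_i^\top\cdot+b_i)$ for some $i=i(p)$, where $0<\mu_p\le H$ and $h_p\le H$ on $X$. Suppose that:*

1. *each $p'\in X$ has some $p\in P$ of the same label with $h_p(p')\ge1$ and $\Psi(p)\ge\Psi(p')-1$;*
2. *$h_p(p')\le0$ whenever $p\in P$ and $p'\in X$ have opposite labels and $\Psi(p')\le\Psi(p)+2$.*

*Then $\operatorname{marg}(\Phi,X)\ge H^{-3U-6}$.*

*Proof.* The function $f=\sum_{p\in P}\sigma(p)H^{3\Psi(p)}\operatorname{ReLU}(h_p)$ equals $a^\top\Phi$ with $\|a\|\le H^{3U+2}$. At $p'\in X$, a term of the wrong sign is nonzero only if $\Psi(p)<\Psi(p')-2$. Therefore
$$\sigma(p')f(p')\ge H^{3\Psi(p')-3}-H^2\cdot H^{3\Psi(p')-6}\ge H^{-4}.\qquad∎$$

### 2.2 Constructing a Separator by Peeling

Every stack lies in the largest one, whose pieces are the full $\delta/4$-neighborhoods of the discs. In the rest of this section, $X$ is this largest stack.

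**Proposition 2.4.** *If $L^{20}\le T\le L^{-20}/\delta$, then $\operatorname{marg}(\Phi,X)\ge\exp(-L^{20}T)$ with probability at least $1-e^{-L}$.*

*Proof.* Put $\ell=1/(L^{18}T)$, so that $\delta\le\ell\le L^{-38}$. Write points of $X$ as $(x,t\delta)$ with $t$ real, and set
$$\Psi(x,t\delta)=\|x\|/\ell+100t^2\le U:=3/\ell.$$
For a neuron with parameters $(u,\tau,r)$, define $\omega$ and $\zeta$ by $\tau=200\,\omega\ell/\delta$ and $r=\ell(100\omega^2+\zeta)$. Then $h=(u^\top x+\tau z-r)/\ell$ satisfies
$$h(x,t\delta)=\Psi(x,t\delta)-\zeta-\frac{\|x\|-u^\top x}{\ell}-100(t-\omega)^2.\tag{2.1}$$

Let $P$ be a maximal $\delta^2$-separated subset of $X$. Then $|P|\le(5/\delta^2)^d\le H:=e^{3L}$. For $p=(x_p,t_p\delta)\in P$, choose a unit vector $\bar u$ with $x_p=\|x_p\|\bar u$. Call a neuron *suitable* for $p$ if $\|W_i\|\ge1$ and
$$\|u-\bar u\|\le\sqrt\ell,\qquad|\omega-t_p|\le\tfrac1{10},\qquad4\le\Psi(p)-\zeta\le5.$$
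For such a neuron, $2\le h(p)\le5$ and $\sqrt{1+\tau^2}\le300K\ell/\delta$.

**Step 1: Suitable Neurons Exist.** The hyperplane of a suitable neuron passes within $5\ell$ of $p$, so $|\hat b_i|\le2$. The conditions allow $\tau$ an interval of length $40\ell/\delta$, and then allow $r$ an interval of length $\ell$. By Lemmas 2.1 and 2.2, a neuron is suitable with probability at least
$$\kappa\Big(\frac{\sqrt\ell}2\Big)^{d-2}\frac{\ell^2}{\delta}\Big(\frac{300K\ell}\delta\Big)^{-d-1}\ge\kappa^dK^{-d-1}\delta^d\ell^{-d/2}.$$
Multiplying by $n$ gives $\kappa^dL^{4d-5}\ge L^2$. Hence every $p\in P$ has a suitable neuron, except with probability $e^{3L-L^2}$. Let $h_p$ be its function $h$.

**Step 2: Checking Lemma 2.3.** We have $\mu_p=1/(\ell\|W_i'\|)\le300K/\delta\le H$ and $h_p\le U+5\le H$. Both $\Psi$ and $h_p$ are $\delta^{-2}$-Lipschitz on $X$. So condition (1) holds with a nearest point of $P$. If $p'=(x,t\delta)$ has the opposite label to $p$, then $|t-\omega|\ge\frac12-\frac1{10}$. By (2.1),
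$$h_p(p')\le\Psi(p')-\Psi(p)+5-16,$$
which gives condition (2). The margin is at least $\exp(-3L(9L^{18}T+6))\ge\exp(-L^{20}T)$. ∎

### 2.3 Constructing a Separator from Horizontal Neurons

**Proposition 2.5.** *If $T\le L^{-20}$, then $\operatorname{marg}(\Phi,X)\ge\delta/L^6$ with probability at least $1-e^{-L}$.*

*Proof.* Let $g$ interpolate the values $g(t\delta)=(-1)^t$ linearly and be constant outside $[-K\delta,K\delta]$. Then $\sigma g(z)\ge1/2$ on $X$, and
$$g(z)=(-1)^K+\sum_{|t|\le K}g_t\operatorname{ReLU}(z-t\delta),\qquad|g_t|\le4/\delta.$$
This is the separator with $2K+1$ chosen neurons mentioned in Section 1.2.

Put $\varepsilon=\delta/L^6$. For each $t$, a neuron satisfies $\|W_i\|\ge1$, $\|\hat W_i-(0,1)\|\le\varepsilon$ and $|\hat b_i+t\delta|\le\varepsilon$ with probability at least $\kappa(\varepsilon/2)^d$. Since $n\ge(L^{10}/\delta)^d$, such neurons exist for all $t$, except with probability $3Ke^{-L^2}$. Substituting them changes $g$ by at most $3K\cdot(4/\delta)\cdot3\varepsilon\le1/4$ on $X$. The resulting output weights have norm at most $12K/\delta$, so the margin is at least $\delta/(48K)$. ∎

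## 3. Every Separator of the Stack Has Exponentially Growing Weights

### 3.1 Bounding One Weight by Its Neighbors

The following lemma is deterministic. It allows terms of two kinds: those with small coefficients, and those whose kinks move slowly from one level $t$ to the next.

**Lemma 3.1.** *Let $m\ge1$, let $k\ge2$ be even, and let $0<\rho\le1$, $0<\varepsilon\le\rho/4$, $0<\varepsilon_0\le\rho/8$ and $\alpha,\beta\ge0$. For $x\in\rho\mathbb B^m$ and integers $|t|\le k/2$, let*
$$F_t(x)=\mathcal L(x,t)+\sum_{i=1}^Mc_i\,|u_i^\top x+q_it+\xi_i|,$$
*where $\mathcal L$ is affine and $\|u_i\|=1$. Suppose that:*

1. *for each $t$, every point of $\frac{7\rho}8\mathbb B^m$ is within $\varepsilon_0$ of a point where $(-1)^tF_t\ge0$;*
2. *each $i$ satisfies either $|c_i|\le\alpha$ and $|q_i|\le1$, or $|c_i|\le\beta$ and $|q_i|\le\rho/(8km)$;*
3. *$\xi_1=0$, and $|\xi_i|>\varepsilon$ for $i\ne1$.*

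*Then*
$$|c_1|\le12kM\Big(\frac{m\rho}\varepsilon\Big)^{m+1}\Big[\frac\alpha\rho+\Big(4^{-k}+\frac{\varepsilon_0}\rho\Big)\beta\Big].$$

*Proof.* **Step 1: The Signs Are Almost Correct Everywhere.** The sum in $F_t$ is Lipschitz in $x$ with constant $\Lambda=M(\alpha+\beta)$. Fix $t$ and $x\in\frac{3\rho}4\mathbb B^m$. Let $w$ be a unit vector along the gradient of $(-1)^t\mathcal L(\cdot,t)$, chosen arbitrarily if the gradient vanishes.

By (1), there is $x'$ within $\varepsilon_0$ of $x-\varepsilon_0w$ with $(-1)^tF_t(x')\ge0$. Since $w^\top(x-x')\ge0$ and $\|x-x'\|\le2\varepsilon_0$, we get $(-1)^tF_t(x)\ge-2\varepsilon_0\Lambda$. Hence
$$(-1)^tF_t(x)\ge|F_t(x)|-4\varepsilon_0\Lambda.\tag{3.1}$$

**Step 2: Taking a Finite Difference.** Let $\psi$ be the uniform density on $\frac\rho{4k}\mathbb B^m$. Let $\phi$ be the convolution of $k$ copies of $\psi$ with the uniform density on $\frac\rho2\mathbb B^m$. Then $\phi$ is supported in $\frac{3\rho}4\mathbb B^m$, and $\phi\ge\rho^{-m}$ on $\frac\rho4\mathbb B^m$.

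Write $\nabla g=\sum_t(-1)^t\binom k{k/2+t}g(t)$, and put $S=2^{-k}\nabla\big(t\mapsto\int\phi F_t\big)$. From (3.1) and $\binom k{k/2}\ge2^k/(k+1)$,
$$S\ge\frac1{k+1}\int\phi\,|F_0|-4\varepsilon_0\Lambda.\tag{3.2}$$

We next bound $S$ from above. The affine part contributes nothing. Put $g_i(t)=\int\phi(x)|u_i^\top x+q_it+\xi_i|\,dx$. If $|q_i|\le1$, then $g_i$ is $1$-Lipschitz, so $|\nabla g_i|\le2^{k-1}$.

If $|q_i|\le\rho/(8km)$, let $\phi_i(x)=\nabla\big(t\mapsto\phi(x-tq_iu_i)\big)$. This function has integral zero and support in $\rho\mathbb B^m$. Thus
$$|\nabla g_i|=\Big|\int\phi_i(x)\big(|u_i^\top x+\xi_i|-|\xi_i|\big)dx\Big|\le\rho\,\|\phi_i\|_1.$$
Up to sign, $\phi_i$ is a probability density convolved with $k$ copies of $\psi(\cdot+q_iu_i/2)-\psi(\cdot-q_iu_i/2)$. The supports of these two translates share a ball of radius $\frac\rho{4k}-\frac{|q_i|}2$. So each copy has $L^1$ norm at most $4km|q_i|/\rho\le1/2$, and $|\nabla g_i|\le2^{-k}\rho$. Altogether,
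$$S\le M(\alpha+4^{-k}\rho\beta).\tag{3.3}$$

**Step 3: Detecting the Kink.** Consider a cube of half-side $\varepsilon/m$, centered at $0$, with one axis along $u_1$. By (3), on this cube $F_0$ is an affine function plus $c_1|u_1^\top x|$. The function $\operatorname{sgn}(|u_1^\top x|-\varepsilon/2m)$ is orthogonal to affine functions on the cube. Integrating $F_0$ against it gives
$$\int\phi\,|F_0|\ge\tfrac12\rho^{-m}(\varepsilon/m)^{m+1}|c_1|.$$
Combine this with (3.2) and (3.3), using $2(k+1)\le3k$ and $4\varepsilon_0\le1$. ∎

### 3.2 Passing to the Random Layer

For the rest of this section assume $T\ge L^{20}$, so that $n\le e^L$. Negating $(u_i,\tau_i,r_i)$ if necessary, we take $r_i\ge0$. This at most doubles the upper bounds in Lemma 2.2. Put $v_i=\delta\tau_i$. Since $\operatorname{ReLU}(s)=(s+|s|)/2$, every $f=a^\top\Phi+a_0$ has the form
$$f(x,t\delta)=\mathcal L(x,t)+\sum_{i=1}^nc_i\,|u_i^\top x+v_it-r_i|,\qquad c_i=\tfrac12a_i\|W_i'\|,\tag{3.4}$$
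with $\mathcal L$ affine.

At height $t\delta$, the point $y_j(t)=(r_j-v_jt)u_j$ lies on the kink of neuron $j$. Its signed distance to the kink of neuron $i$ is
$$\Delta_{ij}(t)=u_i^\top y_j(t)+v_it-r_i.$$
This is an affine function of $t$ with slope $q_{ij}=v_i-v_j\,u_i^\top u_j$.

We now fix a sequence of radii and scales. Let
$$s_*=\begin{cases}L^{11}/T&\text{if }T<L^{20}/\delta,\\ e^{-2L}&\text{if }T\ge L^{20}/\delta,\end{cases}\qquad J=\Big\lfloor\frac1{8s_*}\Big\rfloor.$$
In both cases $e^{-2L}\le s_*\le L^{-9}$. For $0\le\nu\le J$, put
$$s_\nu=\max(2^{-\nu-2},s_*),\qquad R_\nu=\tfrac18+s_1+\dots+s_\nu\in[\tfrac18,\tfrac12].$$
For $(r,s)=(R_\nu,s_\nu)$, call neuron $i$ *flat* if $|v_i|\ge s/(16K)$, and *steep* otherwise. Call $i\ne j$ *exceptional* for $(j,\nu)$ if it is flat and
$$r-s<r_i\le r\,|u_i^\top u_j|+K|v_i|+s.\tag{3.5}$$

**Lemma 3.2.** *With probability at least $1-\frac12L^{-d}$, all of the following hold.*

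- **(E1)** *$\|W_i\|\le e^L$ for all $i$.*
- **(E2)** *$|\Delta_{ij}(t)|>e^{-4L}$ for all $i\ne j$ and all integers $|t|\le K$.*
- **(E3)** *Every $i$ with $r_i\le1+K|v_i|$ satisfies $K|v_i|\le1/8$.*
- **(E4)** *For every $(j,\nu)$, at most $L$ neurons are exceptional.*

*Proof.* By Markov's inequality, (E1) fails with probability at most $de^{-L}$. Given neuron $j$, Lemma 2.2 gives $\mathbb P(|\Delta_{ij}(t)|\le e^{-4L})\le e^{-4L}$. So (E2) fails with probability at most $3Ke^{-2L}$.

A neuron violating (E3) has $|\tau_i|>1/(8K\delta)$ and $r_i\le9K\delta|\tau_i|$. The expected number of such neurons is at most
$$18\,n\sqrt d\,K\delta\int_{1/(8K\delta)}^\infty\tau^{-d}d\tau\le4n(8K\delta)^d\le4(8L^{-5})^d.$$

For (E4), condition on neuron $j$. A flat neuron has $|\tau_i|\ge\tau_*:=s/(16K\delta)$, and therefore
$$\omega:=2s+K|v_i|\le33K\delta|\tau_i|.$$
Condition (3.5) confines $r_i$ to an interval of length at most $\omega$. It also forces $r(1-|u_i^\top u_j|)\le\omega$, so $u_i$ lies within $\sqrt{16\omega}$ of $u_j$ or $-u_j$. By Lemma 2.1, for given $\tau_i$ the admissible pairs $(u_i,r_i)$ have measure at most $\frac18(16\omega)^{d/2}$. Thus $i$ is exceptional with probability at most
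$$\frac{\sqrt d}4(528K\delta)^{d/2}\int_{\tau_*}^\infty\min(\tau^{d/2},\tau^{-d/2-1})\,d\tau\le\big(528K\delta\min(1,\tau_*^{-1})\big)^{d/2}.$$
The expected number of exceptional neurons is consequently at most
$$\Big(\frac{L^{11}\min(\delta^{-1},s^{-1})}T\Big)^{d/2}\le1,$$
where the last inequality holds in both cases of the definition of $s_*$. By independence, more than $L$ are exceptional with probability at most $1/L!$. A union bound over the at most $e^{3L}$ pairs $(j,\nu)$ shows that (E4) fails with probability at most $e^{-L}$.

The four failure probabilities sum to at most $\frac12L^{-d}$. ∎

### 3.3 Showing That Growth Propagates

For $f$ as in (3.4), define the nondecreasing function
$$A(r)=\max\{|c_i|:r_i\le r\},\qquad\max\emptyset=0.$$
Put $k=20dL$, $Q=e^{5dL}$ and $B=4Q^2$. Note that $2^k\ge B$.

**Proposition 3.3.** *Assume (E2)–(E4), and let $\sigma f>0$ on some stack. Then every $(r,s)=(R_\nu,s_\nu)$ satisfies*
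$$A(r)\le\frac B2A(r-s)+\frac1{2B}A(r+s/2).\tag{3.6}$$

The proof applies Lemma 3.1 in a thin tube that follows the kink of a neuron $j$. We do this twice, first for steep $j$ and then for arbitrary $j$.

*Proof.* Put $\theta=s/(8K)$ and $\rho=L^3\theta=s/(8L^2)$. Consider a neuron $j$ with $r_j\le r+s/4$.

**Step 1: The Tube.** Let $I$ be the real interval $[0,K]$ if $v_j\ge0$, and $[-K,0]$ otherwise. By (E3), $K|v_j|\le1/8\le r$, so $\|y_j(t)\|\le\max(r_j,r)$ on $I$. In particular, the ball of radius $\rho$ about $y_j(t)$ lies in $\mathbb B^{d-1}$.

Say that $i$ *meets the tube at* $t\in I$ if $|\Delta_{ij}(t)|\le\rho$. In that case
$$r_i\le\max(r_j,r)\,|u_i^\top u_j|+K|v_i|+\rho.\tag{3.7}$$
So (E3) applies to $i$, and $|q_{ij}|\le1$. Call $i$ *parallel* to $j$ if $|q_{ij}|\le\theta$; this includes $i=j$. A neuron $i$ that meets the tube has three further properties.

(a) If $i$ is parallel to $j$, then $|\Delta_{ij}(0)|\le\rho+K\theta\le s/4$. Hence $r_i\le r+s/2$, and $|c_i|\le\beta:=A(r+s/2)$.

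(b) If $i\ne j$ is flat and not exceptional, then (3.7) gives the right inequality in (3.5), so the left one fails. Hence $|c_i|\le A(r-s)$.

(c) If $i$ is steep and $r_j\le r$, then (3.7) gives $r_i\le r+s/4$.

**Claim 3.4.** *Suppose $|c_i|\le\alpha$ for every $i$ that meets the tube and is neither parallel nor exceptional. Then $|c_j|\le Q(\alpha+4^{-k}\beta)$.*

*Proof of Claim 3.4.* A neuron that is not parallel meets the tube on an interval of length at most $2\rho/\theta=2L^3$. Remove these intervals from $I$ for all exceptional neurons that are not parallel. By (E4), an interval of length at least $(L^5-2L^4)/(L+1)>k+2$ remains. It contains $[t_0-k/2,t_0+k/2]$ for some integer $t_0$. Set
$$F_t(x)=(-1)^{t_0}f\big(y_j(t_0+t)+x,\ (t_0+t)\delta\big),\qquad\|x\|\le\rho,\quad|t|\le k/2.$$
Up to the common sign, the $i$-th term of (3.4) becomes $c_i|u_i^\top x+q_{ij}t+\Delta_{ij}(t_0)|$. If $i$ does not meet the tube on the chosen interval, this term is affine in $(x,t)$, and we absorb it into $\mathcal L$.

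Apply Lemma 3.1 to the remaining terms, with $j$ listed first, $m=d-1$, $\varepsilon=e^{-4L}$ and $\varepsilon_0=4^{-k}$. These values are admissible because $\rho\ge e^{-2L}/(8L^2)$. Condition (1) follows from Definition 1.2. Condition (2) follows from (a), the hypothesis of the claim, and $8km\le L^3$. Condition (3) is (E2). We obtain
$$|c_j|\le24kn\,(de^{4L})^d(\alpha+4^{-k}\beta)\le Q(\alpha+4^{-k}\beta).\qquad∎$$

**Step 2: Steep Neurons.** Let $j$ be steep, with $r_j\le r+s/4$. Every steep neuron is parallel to $j$, since $|q_{ij}|\le|v_i|+|v_j|\le\theta$. By (b), Claim 3.4 applies with $\alpha=A(r-s)$. It gives
$$|c_j|\le\alpha_1:=Q\big(A(r-s)+4^{-k}\beta\big).$$

**Step 3: All Neurons.** Let $j$ be any neuron with $r_j\le r$. By (c) and Step 2, every steep neuron meeting its tube has $|c_i|\le\alpha_1$. Together with (b), this lets us apply Claim 3.4 with $\alpha=\alpha_1$. Hence
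$$A(r)\le Q(\alpha_1+4^{-k}\beta)\le2Q^2\big(A(r-s)+4^{-k}\beta\big).$$
Since $2Q^2=B/2$ and $4^{-k}\le B^{-2}$, this is (3.6). ∎

### 3.4 Proof of Theorem 1.3

Part (iii) is Proposition 2.5, and the lower bound in (ii) is Proposition 2.4. For the remaining statements we work on the event of Lemma 3.2. The total failure probability is at most $\frac12L^{-d}+e^{-L}\le L^{-d}$. Suppose that $f=a^\top\Phi+a_0$ has $\|a\|=1$ and $\sigma f>0$ on a stack $X$.

**Step 1: Starting at the Center.** Let $Z$ be the cylinder $\|x\|\le1/16$, $|t|\le1$. By (E3), a neuron whose kink meets $Z$ has $r_i\le1/8$, and $|u_i^\top x+v_it-r_i|\le1$ on $Z$. So on $Z$, the function $f$ is within $nA(1/8)$ of an affine function $\mathcal L'$.

For $t=-1,0,1$, the center of $\mathcal D_t$ lies in the convex hull of $X_t\cap Z$. Hence the origin lies in the convex hulls of both $X^+\cap Z$ and $X^-\cap Z$. Some $p\in X\cap Z$ therefore has $\sigma(p)\mathcal L'(p)\le0$, and
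$$0<\sigma(p)f(p)\le nA(R_0).\tag{3.8}$$

**Step 2: Iterating.** We claim that $A(R_\nu)\ge BA(R_\nu-s_\nu)$ for $0\le\nu\le J$. This holds for $\nu=0$ because $R_0-s_0<0$. If it holds for some $\nu<J$, then (3.6) gives $A(R_\nu+s_\nu/2)\ge BA(R_\nu)$. Since $s_{\nu+1}\ge s_\nu/2$ and $R_{\nu+1}-s_{\nu+1}=R_\nu$, it holds for $\nu+1$. In particular,
$$A(R_{\nu+1})\ge BA(R_\nu)>0\qquad(0\le\nu<J).\tag{3.9}$$

**Step 3: Concluding.** In case (i), $J=\lfloor e^{2L}/8\rfloor\ge n$. By (3.9), the $n$ numbers $|c_i|$ take at least $J+1$ distinct values. This is impossible, so no separator exists.

In case (ii), $J\ge T/(16L^{11})\ge1$, and (E1) gives $A(R_J)\le e^L$. Using (3.8), (3.9) and $B\ge e^{20L}$,
$$\sigma(p)f(p)\le e^{2L}B^{-J}\le e^{-16LJ}\le\exp(-T/L^{10}).$$
This bounds the margin of every separator. ∎

## 4. Finite Sets with Margin Exponentially Small in Their Size

A finite stack needs a very fine net, because two kinks may be very close on every disc. To prove Theorem 1.4, we place copies of a planar stack in $L$ different directions. Each kink is then well isolated in at least one copy, so a much coarser net suffices.

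### 4.1 Constructing the Point Set

The parameters in this section are new. Let $L$ be a sufficiently large integer, and put
$$\delta=e^{-L},\qquad K=L^5,\qquad\varepsilon_0=L^{-200}\delta,\qquad n=\lceil L^{18}/\delta\rceil.$$
In $\mathbb R^{L+1}$, with basis $e_0,\dots,e_L$, let $X$ consist of the points
$$xe_0+t\delta e_g,\qquad x\in\varepsilon_0\mathbb Z\cap[-1,1],\quad1\le g\le L,\quad t\in\mathbb Z,\ |t-K|\le L,$$
with label $(-1)^t$. The classes are $\delta$-separated, and $L^{202}e^L\le N\le5L^{202}e^L$. In particular, $L\le\log N\le2L$.

Call an event *negligible* if its probability is at most $e^{-3L}$. Outside a negligible event, all entries of $W$ have absolute value at most $L$.

### 4.2 Proof of Theorem 1.4

**Claim 4.1.** *Outside a bounded number of negligible events, the $\delta/L^7$-neighborhood of $X$ is separated with margin at least $e^{-N}$.*

*Proof of Claim 4.1.* Put $\ell=\delta/K$ and $\Psi(xe_0+t\delta e_g)=(x+1)/\ell+100t^2$. Extend $\Psi$ to the neighborhood by using a nearest point of $X$. Then $0\le\Psi\le U:=3K/\delta$.

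Fix $p=x_pe_0+t_p\delta e_g\in X$. For a neuron $i$, put $h=(W_i^\top\cdot+b_i)/(\ell W_{i0})$, and define $\omega,\zeta$ by
$$KW_{ig}/W_{i0}=200\,\omega,\qquad b_i/(\ell W_{i0})=1/\ell-100\omega^2-\zeta.$$
Let $\chi=\sqrt{8\log(2L)}$. Call $i$ *suitable* for $p$ if
$$W_{ig}\in[\chi,\chi+1],\qquad\max_{g'\ne0,g}W_{ig'}\le\chi/2,\qquad|\omega-t_p|\le\tfrac1{10},\qquad4\le\Psi(p)-\zeta\le5.$$

The first two conditions have probabilities at least $L^{-5}$ and $1/2$. The third places $W_{i0}$ in an interval of length at least $\kappa/K$ inside $[1/200,\chi/100]$, where its density is at least $L^{-1/4}$. The fourth places $b_i$ in an interval of length $\ell W_{i0}$ inside $[-\chi,\chi]\subset[-\lambda,\lambda]$. So $i$ is suitable with probability at least $\delta L^{-16}$. Every $p$ therefore has a suitable neuron, except with probability $Ne^{-L^2}$.

For a suitable neuron, $h=\Psi-\zeta-100(t-\omega)^2$ at the points of copy $g$. At the points of any other copy,
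$$h\le\Psi-\zeta-100(t^2-\omega t+\omega^2).$$
Thus $h(p)\ge3$, and $h\le\Psi-\zeta-16$ at all points of $X$ with the opposite label. Moreover, $h$ is Lipschitz with constant $200L\sqrt{L+1}/\ell\le L^7/\delta$. Passing to the neighborhood changes these values by at most $1$.

Lemma 2.3 now applies with $P=X$ and $H=e^{2L}$. It gives margin at least $\exp(-2L(9Ke^L+6))\ge e^{-N}$. ∎

We turn to the upper bound. Call neuron $i$ *steep* if $|W_{i0}|\ge L^{-30}$, and *flat* otherwise. For steep $i$, put
$$r_i=-b_i/W_{i0},\qquad x_{ig}=r_i-K\delta\,W_{ig}/W_{i0}.$$
Thus $x_{ig}$ is the position of its kink on the middle line of copy $g$. Set
$$\rho=16L^{32}\delta,\qquad\varepsilon=L^{-55}\delta,\qquad s=L^{37}\delta.$$
For steep $j$, let $Z_{jg}$ be the rectangle $|x-x_{jg}|\le\rho$, $|t-K|\le L$ in the plane of copy $g$.

**Claim 4.2.** *Outside a bounded number of negligible events, every steep $j$ has a copy $g$ with the following property. Fewer than $L^{56}$ other neurons have a kink meeting $Z_{jg}$, and each such neuron $i$ is steep, with $|r_i-r_j|\le s$ and $|x_{ig}-x_{jg}|>\varepsilon$.*

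*Proof of Claim 4.2.* Suppose first that the entries of $W$ are bounded by $L$. If the kink of a steep $i$ meets $Z_{jg}$, then $|r_i-r_j|\le3L^{36}\delta+\rho\le s$. If the kink of a flat $i$ meets it, then
$$|W_{i0}x_{jg}+K\delta\,W_{ig}+b_i|\le L^{-30}\rho+L^2\delta=17L^2\delta,\tag{4.1}$$
and hence $|W_{i0}r_j+b_i|\le L^7\delta$.

Accordingly, call $i\ne j$ a *candidate* if it is steep with $|r_i-r_j|\le s$, or flat with $|W_{i0}r_j+b_i|\le L^7\delta$. Given neuron $j$, the numbers of steep and flat candidates are binomial, with means at most $2L^{55}$ and $1$. Outside a negligible event, every steep $j$ has fewer than $L^{56}$ steep candidates and at most $L$ flat ones.

Candidacy depends only on $b$ and column $0$ of $W$. Condition on these, assuming the counts above and $|W_{i0}|\le L$. Call $g$ *bad* for $j$ if a flat candidate satisfies (4.1), or a steep candidate satisfies $|x_{ig}-x_{jg}|\le\varepsilon$. Given $W_{jg}$, each such condition confines the Gaussian entry $W_{ig}$ to an interval. The lengths are at most $34L^{-3}$ and $2L^{-59}$, respectively. Hence
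$$\mathbb P(g\text{ is bad})\le L\cdot17L^{-3}+L^{56}\cdot L^{-59}\le1/L.$$
This event depends only on column $g$. So all $L$ copies are bad with probability at most $L^{-L}$. A union bound over $j$ proves the claim. ∎

Now let $f=a^\top\Phi+a_0$ have $\|a\|=1$ and $\sigma f\ge\gamma>0$ on $X$. Put $c_i=a_i|W_{i0}|/2$, and let $A(r)$ be the largest $|c_i|$ over steep $i$ with $|r_i|\le r$.

Take a steep $j$ with $|r_j|\le3/4$, and let $g$ be given by Claim 4.2. On $Z_{jg}$, the function $f$ is affine plus at most $L^{56}$ terms
$$c_i\,|x-x_{ig}+q_i(t-K)|,\qquad|q_i|=\delta|W_{ig}/W_{i0}|\le L^{31}\delta=\rho/(16L).$$
Center the rectangle, and apply Lemma 3.1 to $(-1)^Kf$ with $m=1$, $k=2L$ and $\alpha=0$. This gives
$$|c_j|\le24L^{57}(16L^{87})^2\Big(4^{-2L}+\frac{L^{-232}}{16}\Big)A(|r_j|+s)\le\frac12A(|r_j|+s).$$
So $A(r)\le\frac12A(r+s)$ for $0\le r\le3/4$. Since $A\le L$, iteration yields $A(1/4)\le L\,2^{-\lfloor1/(2s)\rfloor}$.

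Each neuron is steep with $|r_j|\le1/8$ with probability at least $\kappa/\sqrt L$, so such a $j$ exists outside a negligible event. Its rectangle contains three points of $X$ with a common $x$ and with $t=K-1,K,K+1$. The second difference of $f$ over these points has absolute value at least $4\gamma$ and at most $2nA(1/4)$. Therefore
$$\gamma\le nL\,2^{-\lfloor1/(2s)\rfloor}\le\exp(-e^L/L^{38})\le\exp(-N/\log^{250}N).$$
The excluded events have total probability $O(e^{-3L})\le1/N$. Together with Claim 4.1, this proves Theorem 1.4. ∎

## 5. Conclusion

For a stack of parallel discs, a one-layer RINN achieves separation at width about $\delta^{-d/2}$, but a polynomial margin only at width about $\delta^{-d}$. Between these thresholds, the logarithm of the inverse optimal margin is $\delta^{-2}n^{-2/d}$ up to logarithmic factors, and the peeling method of [7] attains it. For finite sets, the optimal margin can be exponentially small in the number of points, up to logarithms, even when the separation is robust. An improvement of the margin in [7] must therefore use width beyond what separation alone requires.

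## References

[1] S. An, F. Boussaid and M. Bennamoun. How can deep rectifier networks achieve linear separability and preserve distances? *ICML*, 2015.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[3] L. Becchetti, M. Russo and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

[4] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* 4, 1994.

[6] S. Dirksen, M. Genzel, L. Jacques and A. Stollenwerk. The separation capacity of random neural networks. *JMLR* 23, 2022.

[7] P. Ghosal, S. Mahankali and Y. Sun. Randomly initialized one-layer neural networks make data linearly separable. arXiv:2205.11716, 2022.

[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[9] D. Hsu, C. Sanford, R. Servedio and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.

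[10] A. Klivans and R. Servedio. Toward attribute efficient learning of decision lists and parities. *JMLR* 7, 2006.

[11] Y. Liu and J. Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211, 2026.

[12] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[13] R. Servedio, L.-Y. Tan and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.

[14] G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.
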